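# Vector Addition Systems with Polynomial Disequality Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies automata whose integer counters are updated by constants and tested by polynomial disequalities $P(x_1,\dots,x_d)\neq 0$. They include vector addition systems with states (VASS). We prove that their reachability problem is decidable and ACKERMANN-complete, and that boundedness and termination from a given configuration are decidable. Decidability of reachability had been left open even for VASS with tests $x_i\neq c$. As a consequence, we determine which Presburger tests can be added to VASS, with no restriction on the counters they are applied to, while keeping reachability decidable. Finally, we show that Counting CTL can be model checked when its universal Until modalities are constrained by positive Boolean combinations of polynomial equations.

## 1. Introduction

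Many requirements on reactive systems compare numbers of events, such as requests with answers, or errors with attempts. Checking one of them on a finite model amounts to analysing a counter automaton whose tests come from the specification. Which specifications can be verified thus depends on which tests a counter automaton can afford.

The logic Counting CTL of Laroussinie, Meyer and Petonnet [LMP13] illustrates this. Its modalities carry constraints on the numbers $\sharp\varphi$ of states satisfying subformulas along a path. These authors show that model checking is polynomial for constraints $\sum_i\pm\sharp\varphi_i\sim k$ and undecidable for their Boolean combinations, and they propose looking at other kinds of constraints.

The most delicate case of their algorithm is the universal Until with an equation. A counterexample to $\mathsf{AF}_{[\sharp a-\sharp b=0]}\psi$ is a run on which the counter $\sharp a-\sharp b$ *differs* from zero whenever $\psi$ holds. Equations in the logic therefore become *disequality tests* in the automaton, and several equations call for several counters. Such tests destroy the monotonicity on which the theory of vector addition systems with states (VASS) rests. Almagor, Cohen, Pérez, Shirmohammadi and Worrell [ACP+20, Section 5] leave open whether reachability is decidable for multi-dimensional VASS with tests $x_i\neq c$.

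We answer this question positively, for a much larger class of tests.

- Reachability is decidable, and ACKERMANN-complete, for any number of counters over $\mathbb N$ or $\mathbb Z$ with constant updates and arbitrary polynomial disequality tests, such as $x\neq y$ or $xy\neq z$. Boundedness and termination from a given configuration are decidable too (Theorem 5.3 and Corollary 5.4). In contrast, one polynomial *equation* tested once already gives Hilbert's tenth problem.
- Let $G\subseteq\mathbb N^k$ be a Presburger set. Reachability for VASS that may test any tuple of counters for membership in $G$ is decidable if and only if $\mathbb N^k\setminus G$ is the intersection of $\mathbb N^k$ with a finite union of cosets of subgroups of $\mathbb Z^k$. The same holds over $\mathbb Z$ (Theorem 6.1).
- Model checking Counting CTL is decidable when universal Until modalities carry positive Boolean combinations of polynomial equations, and existential ones carry positive combinations of linear constraints and polynomial disequalities (Theorem 6.2).

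The proof treats the zeros of the tests as obstacles. Linear factors form walls, which can be handled one direction at a time. The other factors have so few integer zeros that a *random* polygonal line starting and ending far from them is likely to miss them all. If a run cannot get far from the obstacles, it is confined to a proper algebraic variety. The irreducible components of this variety then become the states of an automaton of smaller dimension.

Several earlier works are closely related. Our algorithm follows the decomposition method of Mayr, Kosaraju and Lambert for plain VASS [May84, Kos82, Lam92]. Measuring progress by the dimension of cycle spaces is due to Leroux and Schmitz [LS19], and the lower bound is that of [CO21, Ler21]. For *one* counter with disequality tests, [ACP+20] gives a polynomial algorithm for control-state reachability, and [CLSW24] places reachability in $\mathsf{coNP}^{\mathsf{NP}}$. In [MS04], Müller-Olm and Seidl verify polynomial assertions of programs with disequality guards by a backward iteration on ideals. This decides control-state reachability in our model, but not the reachability of a given configuration. We use their iteration in Lemma 5.1, with a length analysis like that of [BDSW17]. Zariski closures of reachable sets are computed in [HOPW18] for affine programs without guards. Lemma 4.2 is a weak form of Pila's bound on integer points [Pil95], for which we give an elementary proof. Other extensions of VASS with decidable reachability include nested zero tests [Rei08, GCL25], untested integer counters [BCG+26] and branching [BLS26]. Finally, [BR20] classifies extensions of VASS by their updates, whereas we classify them by their tests.

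Section 2 defines the model. Section 3 introduces the schemes manipulated by the algorithm. Section 4 builds runs for the schemes that satisfy three conditions, and Section 5 shows how to refine all others. Section 6 treats Presburger tests and Counting CTL.

## 2. Definitions

### 2.1. Models

**Definition 2.1.** A *disequality automaton* of dimension $d$ is a triple $\mathcal A=\langle Q,T,P\rangle$, where $Q$ is a finite set of states, $T\subseteq Q\times\mathbb Z^d\times Q$ is a finite set of transitions, and $P$ assigns a polynomial $P_q\in\mathbb Z[X_1,\dots,X_d]$ to each state $q$.

A configuration $(q,x)\in Q\times\mathbb Z^d$ is *valid* if $P_q(x)\neq0$. A *run* is a nonempty sequence of valid configurations $(q_i,x_i)$ with $(q_i,x_{i+1}-x_i,q_{i+1})\in T$. We write $(p,x)\to^*(q,y)$ if some run leads from $(p,x)$ to $(q,y)$. The *reachability problem* asks whether this holds for two given configurations.

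A *path* is a path in the graph $(Q,T)$, regardless of tests. Its *effect* is the sum of its vectors. A *cycle* is a closed path, not necessarily simple. The *reverse* of $\mathcal A$ has a transition $(q,-v,p)$ for each $(p,v,q)\in T$.

**Remark 2.2.** Several other features can be encoded without changing $d$.

- Positive Boolean combinations of tests reduce to single tests: $f\neq0\wedge g\neq0$ is $fg\neq0$, and $f\neq0\vee g\neq0$ is $f^2+g^2\neq0$.
- A test on a transition can be put on an intermediate state.
- Congruences can be tested by storing residues in the state.
- To keep a counter $x_i$ nonnegative, multiply every $P_q$ by $(X_i+1)\cdots(X_i+w)$, where $w$ bounds the absolute values of the updates.

Thus VASS, with or without disequality tests, are a special case.

### 2.2. Examples

(1) Suppose that $x-y$ changes by at most one at each step, and that every state but $q$ tests $x\neq y$. A run from $x<y$ to $x>y$ must visit $q$ with $x=y$. Together with a target, disequalities can therefore force equalities.

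(2) Take one state, two counters $(z,t)$, a loop incrementing $t$, and the test $t^2\neq z$. For $z\geq0$, there is a run from $(z,0)$ to $(z,z)$ if and only if $z$ is not a square. No VASS defines this set of integers, since one-letter VASS languages are regular [HJ94]. With a third counter $y$ and the test $ty\neq z$, the same loop expresses that $y$ does not divide $z$, for $y,z\geq1$.

### 2.3. Tools

A *linear set* is a set $b+\mathbb Nh_1+\dots+\mathbb Nh_m$ of integer vectors. The *semilinear* sets, or finite unions of linear sets, are exactly the Presburger-definable sets. We write $|\cdot|$ for the Euclidean norm.

Let $F_0(N)=N+1$, and let $F_{j+1}(N)$ be the $(N+1)$-th iterate of $F_j$ applied to $N$. The class ACKERMANN consists of the problems solvable in time $F_{g(N)}(g(N))$ for some primitive recursive $g$. Completeness refers to primitive recursive reductions [Sch16].

We use the following standard facts.

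**(T1)** The following can be computed in primitive recursive time: Boolean operations and projections of semilinear sets; the semilinear set of effects of the paths between two states (Parikh's theorem); factorisations of polynomials over $\mathbb Q$; and, for complex varieties defined over $\mathbb Q$, inclusion and decomposition into $\mathbb Q$-irreducible components [Sei74].

**(T2)** A *grid of side $B$* in $\mathbb Z^n$ is a product of $n$ intervals of $B$ integers. A nonzero polynomial of degree at most $e$ has at most $eB^{n-1}$ zeros in such a grid. Over $\mathbb F_p$, it has at most $ep^{n-1}$ zeros (Schwartz–Zippel). Two coprime polynomials of degree at most $e$ have at most $e^2B^{n-2}$ common zeros in the grid, by Bézout's theorem and the Schwartz–Zippel lemma for varieties [BT12].

**(T3)** There is a number $c$ such that the following holds. Let $a_0,a_1,\dots\in\mathbb N^e$ satisfy $a_i\not\leq a_j$ for all $i<j$, and let the entries of $a_i$ be at most $N(i+1)$. Then the sequence has length at most $F_{e+c}(N+e)$ [FFSS11, SS12].

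In Sections 3 and 4, a *constant* is a positive rational number computed by a fixed primitive recursive function from the data in the statement at hand. The word "bounded" and the notation $O(\cdot)$ refer to such constants. They all come from linear algebra, linear programming, or searches through explicitly bounded sets.

## 3. Schemes

### 3.1. Components

Let $\mathcal A$ be strongly connected. The effects of its cycles generate a group $\Lambda\subseteq\mathbb Z^d$, a real vector space $V$ called the *cycle space*, and a real cone $\mathcal C$. Simple cycles suffice to generate all three. We write $\mathcal C^\circ$ for the interior of $\mathcal C$ in $V$. The automaton is *centred* if all its transition vectors lie in $\Lambda$.

An *ambient space* for $\mathcal A$ is a nonempty rational affine subspace $A\subseteq\mathbb R^d$ such that $A+V=A$ and no $P_q$ vanishes identically on $A$. We write $\vec A$ for its direction and $n$ for its dimension. Some $n$ of the $d$ coordinates parametrise $A$. We view the restrictions $P_q|_A$ as polynomials in these coordinates and factor them over $\mathbb Q$.

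Let $\Omega$ be the set of points of $A\cap\mathbb Z^d$ where some irreducible factor of degree at least two, of some $P_q|_A$, vanishes.

The factors of degree one are grouped by direction. We choose finitely many integer linear forms $\ell$, called *walls*, which are nonzero and pairwise non-proportional on $\vec A$, such that each of these factors is proportional to some $\ell-c$ with $c\in\mathbb Q$. Let $\mathrm{Bad}_\ell(q)$ be the finite set of those $c$ for which $\ell-c$ divides $P_q|_A$. For $x\in A\cap\mathbb Z^d$, the condition
$$\ell(x)\notin\mathrm{Bad}_\ell(q)\ \text{ for every wall }\ell$$
is necessary for the validity of $(q,x)$. It is also sufficient when $x\notin\Omega$.

Fix a wall $\ell$. Let $M_\ell$ be the least natural number bounding the absolute values in all the sets $\mathrm{Bad}_\ell(q)$. Let $w_\ell$ be the least natural number bounding $|\ell(v)|$ for all transition vectors $v$. Put $M'_\ell=M_\ell+2|Q|w_\ell$, and define $g_\ell\geq0$ by $\ell(\Lambda)=g_\ell\mathbb Z$.

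An *$\ell$-run* is a sequence of pairs $(q,\alpha)\in Q\times\mathbb Z$ with $\alpha\notin\mathrm{Bad}_\ell(q)$, in which each step follows a transition $(p,v,q)$ and adds $\ell(v)$ to $\alpha$. In a centred automaton, all its values are congruent modulo $g_\ell$. An *upward crossing* is an $\ell$-run from a value below $-M'_\ell$ to a value above $M'_\ell$. *Downward crossings* are defined symmetrically.

A shortest crossing in a given residue class has its inner values in $[-M'_\ell,M'_\ell]$ and repeats no pair. The existence of crossings is therefore decided by a bounded search.

**Definition 3.1.** A *component* consists of a strongly connected centred automaton, two states $q_{\rm in}$ and $q_{\rm out}$, an ambient space $A$, and a choice of walls, each declared to be of one of the following types.

- A *static* wall vanishes on $V$.
- A *permeable* wall is not static. It comes with a residue $r_\ell$ modulo $g_\ell$ in whose class there are both an upward and a downward crossing.
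- A *barrier* is not static. It comes with an integer $\beta_\ell$ such that $\beta_\ell-1,\dots,\beta_\ell-w_\ell\in\mathrm{Bad}_\ell(q)$ for every $q$.

Its *domain* $D$ is the set of $x\in A\cap\mathbb Z^d$ with $\ell(x)\equiv r_\ell\pmod{g_\ell}$ for all permeable walls and $\ell(x)\geq\beta_\ell$ for all barriers. Its *rank* is $\dim V+\dim A$.

A run that starts or ends in $D$ satisfies $\ell\geq\beta_\ell$ throughout, for every barrier $\ell$.

**Lemma 3.2.** *Let $\ell$ be a permeable wall of a component and let $H\in\mathbb N$. In each direction there is a crossing of bounded length, in the class $r_\ell$, whose two end values have absolute value at least $H$.*

*Proof.* Take a shortest downward crossing. It decreases $\ell$ by more than $|Q|w_\ell$, so some simple cycle has negative $\ell$-effect. Extend the crossing by a simple path to this cycle, and then iterate the cycle. The new values stay below $-M'_\ell+2|Q|w_\ell=-M_\ell$, so they are allowed. They fall below $-H$ after boundedly many iterations. Extending backwards in the same way raises the first value above $H$. Upward crossings are symmetric. ∎

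### 3.2. From automata to schemes

**Definition 3.3.** A *scheme* $\mathcal S$ consists of components $\mathcal K_1,\dots,\mathcal K_k$ and a semilinear set $\Sigma$ of tuples $(x_i,y_i)_{0\leq i\leq k}$ of vectors of $\mathbb Z^d$. For every tuple in $\Sigma$ and every $i\geq1$, we require that $x_i$ and $y_i$ lie in the domain of $\mathcal K_i$, and that $y_i-x_i$ be the effect of a path of $\mathcal K_i$ from $q_{\rm in}$ to $q_{\rm out}$.

A tuple of $\Sigma$ is *realised* if $(q_{\rm in},x_i)\to^*(q_{\rm out},y_i)$ in $\mathcal K_i$ for all $i\geq1$. We write $[\![\mathcal S]\!]$ for the set of pairs $(x_0,y_0)$ of realised tuples. The scheme is *linear* if $\Sigma$ is given as a linear set.

By (T1), the requirement on effects can be enforced by intersecting $\Sigma$ with a semilinear set, and no realised tuple is lost in doing so. Every scheme splits into finitely many linear schemes with the same components.

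**Lemma 3.4.** *Let $\mathcal B$ be a disequality automaton with states $p,q$, and let $A$ be a nonempty rational affine subspace invariant under its transition vectors. One can compute, in primitive recursive time, finitely many schemes $\mathcal S$ such that*
$$\bigcup_{\mathcal S}[\![\mathcal S]\!]=\{(x,y)\in(A\cap\mathbb Z^d)^2\mid(p,x)\to^*(q,y)\}.$$
*Each of their components has ambient space $A$, and its cycle space is contained in that of a strongly connected component of $\mathcal B$.*

*Proof.* Delete the states whose polynomial vanishes on all of $A$. A run passes through a sequence of distinct strongly connected parts, linked by single transitions. We enumerate these sequences and express the links by linear equations. It remains to treat a strongly connected automaton.

Fix a root, and let $o_s$ be the effect of a simple path from the root to the state $s$. Replace each transition $(s,v,s')$ by $(s,o_s+v-o_{s'},s')$, and each $P_s(X)$ by $P_s(X+o_s)$. The map $(s,x)\mapsto(s,x-o_s)$ is a bijection on runs and preserves $A$. Effects of cycles are unchanged. By appending a path from $s'$ to the root, we see that $o_s+v-o_{s'}$ is a difference of two effects of cycles. The automaton is thus centred.

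Now choose the walls. For each non-static wall $\ell$, enumerate the residue $r_\ell$ of $\ell$ modulo $g_\ell$, which is constant along a run. If both crossings exist in this class, declare $\ell$ permeable.

Otherwise, after possibly replacing $\ell$ by $-\ell$, there is no upward crossing in the class. Once a run has reached $\ell<-M'_\ell$, it then satisfies $\ell\leq M'_\ell$ until its end. Cut the run at its first configuration with $\ell<-M'_\ell$, if there is one and it is not the initial configuration. Put $\beta_\ell=-M'_\ell-w_\ell$. Each piece satisfies either $\ell\geq\beta_\ell$ throughout or $-\ell\geq\beta_\ell$ throughout.

In total we make at most one cut per wall. Enumerate the number of pieces, their end states, and the sign that applies to each of these walls in each piece. For each piece, take a copy of the automaton and orient these walls so that $\ell\geq\beta_\ell$. Turn each of them into a barrier by multiplying all the polynomials of the copy by $\prod_{j=1}^{w_\ell}(\ell-\beta_\ell+j)$.

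This creates no new wall and leaves the sets $\mathrm{Bad}_{\ell'}(s)$ of the other walls unchanged, so the copy is a component. Each piece is a run of its copy with both ends in the domain. Conversely, every run of a copy is a run of the automaton. ∎

### 3.3. Three conditions

Consider a linear scheme with $\Sigma=b+\mathbb Nh_1+\dots+\mathbb Nh_m$, and put $h=h_1+\dots+h_m$. Fix a component $\mathcal K_i$. The superscripts "in" and "out" select the parts $x_i$ and $y_i$ of a tuple. Define
$$E^{\rm in}=b^{\rm in}+\mathrm{span}_j(h_j^{\rm in}),\qquad E^{\rm out}=b^{\rm out}+\mathrm{span}_j(h_j^{\rm out}),\qquad\delta=h^{\rm out}-h^{\rm in}.$$

Effects of paths lie in $\Lambda$ and within bounded distance of the closed cone $\mathcal C$. Barriers are bounded below on $D$. Applying these facts to $b+th_j$ as $t\to\infty$ gives
$$h_j^{\rm out}-h_j^{\rm in}\in\mathcal C,\qquad\ell(h_j^{\rm in})\geq0\ \text{ and }\ \ell(h_j^{\rm out})\geq0\ \text{ for every barrier }\ell.\tag{1}$$
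In particular, $E^{\rm in}+V=E^{\rm out}+V\subseteq A$.

For $R\in\mathbb N$, let
$$\Gamma_R(X)=\prod_{q\in Q}\ \prod_{u\in\vec A\cap\mathbb Z^d,\ |u|\leq R}P_q(X+u)\ \cdot\ \prod_{\ell}\ \prod_{j=-R}^{R}(\ell(X)-j).$$
This polynomial does not vanish identically on $A$. If $x\in A\cap\mathbb Z^d$ and $\Gamma_R(x)\neq0$, then $x$ is at distance more than $R$ from $\Omega$, and $|\ell(x)|>R$ for every wall.

For a path $\pi$ with states $q_0,\dots,q_t$ and prefix effects $u_0=0,\dots,u_t$, let
$$\Phi_\pi(X)=\Gamma_R(X+u_t)\prod_{j=0}^tP_{q_j}(X+u_j).$$
Thus $\Phi_\pi(x)\neq0$ says that $\pi$ gives a run from $x$ to a point where $\Gamma_R\neq0$. We consider the following conditions on the component.

- **(C1)** $E^{\rm in}+V=A$.
- **(C2)** $\delta\in\mathcal C^\circ$.
- **(C3)$_R$** For some path $\pi$ from $q_{\rm in}$, the polynomial $\Phi_\pi$ does not vanish identically on $E^{\rm in}$. For some path $\pi'$ of the reverse automaton from $q_{\rm out}$, the polynomial $\Phi_{\pi'}$ does not vanish identically on $E^{\rm out}$.

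## 4. Building runs

This section proves that the three conditions guarantee many runs.

**Proposition 4.1.** *Given a linear scheme whose components satisfy (C1) and (C2), one can compute integer constants $R$ and $\mu$ with the following property. If all components satisfy (C3)$_R$, then for all sufficiently large $L$, the tuple $b+\sum_j\xi_jh_j$ is realised for at least half of the vectors $\xi\in\{\mu L,\dots,\mu L+L-1\}^m$.*

### 4.1. Sparse obstacles

A hyperplane can contain $B^{n-1}$ points of a grid of side $B$. Other irreducible hypersurfaces contain far fewer.

**Lemma 4.2.** *For all $n\geq1$ and $e\geq2$ there is a constant $c$ such that every irreducible $f\in\mathbb Q[X_1,\dots,X_n]$ of degree $e$ has at most $cB^{n-4/3}$ zeros in every grid of side $B$.*

*Proof.* We use induction on $n$. If $n=1$, there is no rational zero. Let $n\geq2$.

Suppose first that $f(X+u)=f(X)$ for some nonzero $u\in\mathbb Z^n$, say with $u_n\neq0$. Then $f(X+tu)=f(X)$ for all integers $t$, hence for all $t$. So $f$ is the composition of $f'=f(\cdot,0)$ with the projection along $u$, and $f'$ is irreducible of degree $e$. Each slice $f(\cdot,a)$ is a rational translate of $f'$. We apply the induction hypothesis to the $B$ slices.

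Otherwise, $f(X+u)$ and $f(X)$ are coprime for every nonzero $u\in\mathbb Z^n$, since they are irreducible, distinct, and have the same homogeneous part of top degree. Scale $f$ to have coprime integer coefficients. Let $\theta=1-\frac1{2n-1}$, and take a prime $p$ with $B^\theta\leq p\leq2B^\theta$.

By (T2), the zeros in the grid fall into at most $ep^{n-1}$ classes modulo $p$. A zero that is not alone in its class is a common zero of $f(X)$ and $f(X+pv)$, for some nonzero integer vector $v$ whose entries have absolute value at most $B^{1-\theta}$. By (T2) again, the number of zeros is at most
$$e(2B^\theta)^{n-1}+(3B^{1-\theta})^ne^2B^{n-2}.$$
In both terms, the exponent of $B$ is $n-1-\frac{n-1}{2n-1}\leq n-\frac43$. ∎

For a component and a number $K\geq1$, let $Y_K$ be the set of real points $z\in A$ such that

- $z$ is within distance $K$ of $\Omega$, or
- $|\ell(z)|\leq K$ and $|\ell'(z)|\leq K$ for two distinct walls $\ell,\ell'$.

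**Lemma 4.3.** *Consider a component of a linear scheme satisfying (C1), and let $K\geq1$. There is a constant $c$ such that the following holds. Let $s\geq1$ be an integer, $z\in A$ and $t\in[s/2,s]$, and let each $h'_j$ lie on the segment $[h_j^{\rm in},h_j^{\rm out}]$. Choose independently each $\xi_j$ uniformly in an interval of between $s$ and $2s$ integers, and $\omega$ uniformly in the unit ball of $V$. Then*
$$\Pr\Big[z+\sum_j\xi_jh'_j+t\omega\in Y_K\Big]\leq c\,s^{-4/3}.$$

*Proof.* If $n\leq1$, then $Y_K$ is empty. Let $n\geq2$, and call the random point $Z$. It ranges over a ball of radius $O(s)$.

The part of $Y_K$ in this ball is covered by $O(s^{n-4/3})$ unit balls, wherever the ball is centred. For the points near $\Omega$, this follows from Lemma 4.2 applied in the coordinates parametrising $A$. The points near two given walls lie within bounded distance of an affine subspace of dimension $n-2$, so $O(s^{n-2})$ unit balls cover them.

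It remains to show that $Z$ falls in a given unit ball with probability $O(s^{-n})$. Put $n'=n-\dim V$. We have $h'_j\equiv h_j^{\rm in}$ modulo $V$. By (C1), we may assume that $h_1^{\rm in},\dots,h_{n'}^{\rm in}$ form a basis of $\vec A/V$.

Once the other $\xi_j$ are fixed, only $O(1)$ values of $(\xi_1,\dots,\xi_{n'})$ put $Z$ in the ball modulo $V$. This has probability $O(s^{-n'})$. Once all the $\xi_j$ are fixed, $\omega$ must lie in a ball of radius $O(1/s)$. This has probability $O(s^{-\dim V})$. ∎

### 4.2. Following a segment

We first ignore the tests. The next lemma is a familiar rearrangement argument, in the spirit of the Steinitz lemma.

**Lemma 4.4.** *Given a component and a rational vector $a\in\mathcal C^\circ$, there are constants $\eta$ and $\kappa$ with the following property. Let $u\in\Lambda$ satisfy $|u-sa|\leq\eta s$ for some $s\geq\kappa$. Then any two states are joined by a path of effect $u$ whose prefix effects are all within distance $\kappa$ of the segment $[0,u]$.*

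*Proof.* If $V=\{0\}$, all transition vectors are zero and any path will do. Otherwise, $a$ is a combination of the effects of all simple cycles with positive rational coefficients. Choose $N$ such that these coefficients become integers at least $2$ in $Na$.

By Euler's theorem, some cycle through a fixed root uses exactly the corresponding multiset of transitions. The same is true after adding or removing one copy of any simple cycle. Let $e_1,\dots,e_t$ be the effects of all these cycles through the root. They generate $\Lambda$, and their sum is $tNa$.

Subtract from $u$ the effects of simple paths from the first state to the root and from the root to the second state. The result $u'$ lies in $\Lambda$, because the automaton is centred. We have $sa=\sum_j\frac{s}{tN}e_j$, and the $e_j$ span $V$. So for $\eta$ small and $\kappa$ large, we can write $u'=\sum_j\alpha_je_j$ with real coefficients $\alpha_j\geq s/(2tN)$.

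The vector $u'-\sum_j\lfloor\alpha_j\rfloor e_j$ is a bounded element of $\Lambda$. It is therefore an integer combination of the $e_j$ with bounded coefficients. For $\kappa$ large, this gives $u'=\sum_jn_je_j$ with $n_j\in\mathbb N$.

Let $\tau$ grow from $0$ to $1$, and traverse the $j$-th cycle each time $\lfloor\tau n_j\rfloor$ increases. The accumulated effect stays within bounded distance of $\tau u'$. We enlarge $\kappa$ to cover this distance and the two simple paths. ∎

**Lemma 4.5.** *Given a component and a rational vector $a\in\mathcal C^\circ$, there are constants $\eta$ and $K$ with the following property. Let $x\in D+\Lambda$ and $y\in x+\Lambda$, and assume that*

1. *$|y-x-sa|\leq\eta s$ for some $s\geq K$;*
2. *at both $x$ and $y$, every wall exceeds $K$ in absolute value and every barrier is positive;*
3. *the segment $[x,y]$ does not meet $Y_K$.*

*Then $(p,x)\to^*(q,y)$ for all states $p,q$.*

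*Proof.* Choose $\eta\leq1$ and $\kappa$ so that Lemma 4.4 holds with $2\eta$ and $\kappa$. Let $\nu\geq1$ bound the operator norms of the walls. Let $H$ be an integer larger than every $M_\ell+\nu\kappa$. The constant $K$ is chosen last.

Let $\ell_1,\dots,\ell_t$ be the walls with opposite signs at $x$ and $y$. They are not static, because $y-x\in V$, and they are not barriers, by hypothesis 2. So they are permeable.

Let $z_j$ be the point of $[x,y]$ where $\ell_j$ vanishes. By hypothesis 3, all other walls exceed $K$ in absolute value at $z_j$. The $z_j$ are therefore distinct. We number them in order, and put $z_0=x$ and $z_{t+1}=y$.

*Crossing a wall.* For $1\leq j\leq t$, Lemma 3.2 gives a crossing of $\ell_j$ in the required direction, with end values of absolute value at least $H$. Its first value $\alpha_j$ is bounded, and it is congruent to $\ell_j(x)$ modulo $g_{\ell_j}$.

Take a point of $x+\Lambda$ at bounded distance from $z_j$. Add to it a suitable bounded multiple of a fixed vector of $\Lambda$ on which $\ell_j$ equals $g_{\ell_j}$. This gives $x_j\in x+\Lambda$ with $\ell_j(x_j)=\alpha_j$. Follow the transitions of the crossing from $x_j$, and call the last point $y_j$.

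All the points visited lie within distance $K_1$ of $z_j$, where $K_1$ is a constant independent of $K$. If $K>\nu K_1+H$, they avoid $\Omega$, and every wall other than $\ell_j$ exceeds $H$ in absolute value on them. The values of $\ell_j$ are allowed by the definition of a crossing. We thus have a run from $x_j$ to $y_j$.

*Between two crossings.* Put $y_0=x$ and $x_{t+1}=y$, and let $0\leq j\leq t$. At both $y_j$ and $x_{j+1}$, each wall has absolute value at least $H$, and has the same sign as on the open segment $(z_j,z_{j+1})$. By convexity, its absolute value is at least $H$ on all of $[y_j,x_{j+1}]$.

Write $z_{j+1}-z_j=\tau(y-x)$. We claim that
$$\tau s\geq\frac K{\nu(|a|+1)}.$$
This is clear if $t=0$. Otherwise, some wall vanishes at one of $z_j,z_{j+1}$ and exceeds $K$ in absolute value at the other. The claim then follows from $|y-x|\leq s(|a|+1)$.

For $K$ large enough, we therefore have $\tau s\geq\kappa$ and
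$$|x_{j+1}-y_j-\tau sa|\leq\eta\tau s+2K_1\leq2\eta\tau s.$$
Lemma 4.4 leads from $y_j$ to $x_{j+1}$, between the required states, within distance $\kappa$ of $[y_j,x_{j+1}]$. Along this path, each wall satisfies $|\ell|\geq H-\nu\kappa>M_\ell$. The path stays within distance $K_1+\kappa$ of $[x,y]$, so it avoids $\Omega$ if $K\geq K_1+\kappa$. It is therefore a run, and we concatenate all the pieces. ∎

### 4.3. Proof of Proposition 4.1

We describe the construction for one component. It is carried out in all $k$ components at once, with the same vector $\xi$ and with constants that suit them all. It is essential that no constant depend on the paths $\pi,\pi'$ given by (C3)$_R$. We write $u,u'$ for their effects.

*Step 1: directions.* Let $R_0$ be an integer exceeding $|\beta_\ell|$ and $|\ell(b^{\rm in})|$ for all barriers. We will take $R\geq R_0$. A run from $D$ keeps $\ell\geq\beta_\ell$ for each barrier, so we have:

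> $(*)$ If $x\in D$ and $\Phi_\pi(x)\neq0$, then $\pi$ gives a run from $x$ to $x+u$. This point is at distance more than $R$ from $\Omega$. All walls exceed $R$ in absolute value there, and all barriers are positive.

The same holds for $\pi'$ in the reverse automaton.

Call a barrier *tight* if $\ell(h^{\rm in})=0$. By (1), it is then equal to $\ell(b^{\rm in})$ on all of $E^{\rm in}$. If (C3)$_R$ holds, then $\Phi_\pi$ is nonzero at some point $b^{\rm in}+\sum_j\xi_jh_j^{\rm in}$ with $\xi\in\mathbb N^m$, and this point is in $D$. By $(*)$, all tight barriers are then positive on $u\in V$.

Consequently, if no vector of $V$ makes all tight barriers positive, then (C3)$_{R_0}$ fails. In that case we take $R=R_0$, and there is nothing to prove. Otherwise we compute such a rational vector $v$ by linear programming, and put
$$a_1=\delta/3+v,\qquad a_2=\delta/3,\qquad a_3=\delta/3-v.$$
After scaling $v$ down, all three vectors lie in $\mathcal C^\circ$ by (C2), and
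$$\ell(h^{\rm in}+a_1)>0\quad\text{and}\quad\ell(h^{\rm in}+a_1+a_2)>0\quad\text{for every barrier }\ell.\tag{2}$$
Indeed, by (1), the numbers $\ell(h^{\rm in}+\delta/3)$ and $\ell(h^{\rm in}+2\delta/3)$ are nonnegative, and they are positive unless $\ell$ is tight. Let $\eta$ and $K$ be constants of Lemma 4.5 that work for all three directions.

*Step 2: a random polygonal line.* Let $N=\mu L$. Choose independently each $\xi_j$ uniformly in $\{N,\dots,N+L-1\}$, and $\omega,\omega'$ uniformly in the unit ball of $V$. Let $x$ and $y$ be the "in" and "out" parts of $b+\sum_j\xi_jh_j$. Define
$$z_0=x+u,\qquad z_1=z_0+Na_1+L\omega,\qquad z_3=y+u',\qquad z_2=z_3-Na_3+L\omega'.$$
These points lie in $x+V$. Let $\hat z_i$ be a point of $x+\Lambda$ nearest to $z_i$. Then $\hat z_0=z_0$ and $\hat z_3=z_3$.

Let $\rho$ bound the norms of the $h_j^{\rm in}$ and $h_j^{\rm out}$, as well as the distance from any point of $V$ to $\Lambda$. Let $\nu\geq1$ bound the operator norms of the walls, and put $c_0=m\rho+3$. For $L$ large, both $z_i$ and $\hat z_i$ are within distance $c_0L$ of $N(h^{\rm in}+a_1+\dots+a_i)$, for $0\leq i\leq3$.

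Fix the integer $\mu$ so that $\eta\mu\geq2c_0$, and so that $\mu$ times each quantity in (2) is at least $\nu c_0+1$. Then, for $L$ large,
$$|\hat z_i-\hat z_{i-1}-Na_i|\leq\eta N\ \ (i=1,2,3),\qquad\ell(\hat z_1),\ell(\hat z_2)\geq L\ \text{ for every barrier }\ell.\tag{3}$$

*Step 3: avoiding $Y_K$.* For $s=0,\dots,L$, consider the *sample points*
$$z_0+\tfrac sL(z_1-z_0),\qquad z_3+\tfrac sL(z_2-z_3),\qquad z_1+\tfrac sL(z_2-z_1).$$
We call the first two *outer* and the third *inner*. Consecutive sample points on a segment are at distance at most $c_1=\mu\max_i|a_i|+2c_0$. Put $K'=K+\nu(\rho+c_1)$. If no sample point is in $Y_{K'}$, then the three segments $[\hat z_{i-1},\hat z_i]$ avoid $Y_K$.

Let $c$ be the constant of Lemma 4.3 for $K'$. For $s\geq1$, the first outer point is
$$(b^{\rm in}+u+s\mu a_1)+\sum_j\xi_jh_j^{\rm in}+s\omega.$$
Partition the range of each $\xi_j$ into intervals of between $s$ and $2s$ integers, and condition on the intervals containing the $\xi_j$. Lemma 4.3 shows that this point is in $Y_{K'}$ with probability at most $cs^{-4/3}$. The second outer point is symmetric.

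With $\tau=s/L$, the inner point is a fixed point of $A$ plus
$$\sum_j\xi_j\big((1-\tau)h_j^{\rm in}+\tau h_j^{\rm out}\big)+(1-\tau)L\omega+\tau L\omega'.$$
Condition on whichever of $\omega,\omega'$ has the smaller coefficient, and apply Lemma 4.3 at scale $L$. This point is in $Y_{K'}$ with probability at most $cL^{-4/3}$.

The series $\sum_ss^{-4/3}$ converges. We can therefore fix an integer constant $s_0$, and finally $R$, such that
$$2kc\sum_{s>s_0}s^{-4/3}\leq\tfrac14,\qquad R\geq\max(R_0,\ K'+\nu c_1s_0).$$

*Step 4: conclusion.* Assume (C3)$_R$, fix $\pi$ and $\pi'$ in each component, and let $L\to\infty$. With probability at least $3/4$, no outer point with $s>s_0$ lies in $Y_{K'}$, in any component. Each of the following events has probability tending to $1$.

- No inner point lies in $Y_{K'}$. Indeed, $(L+1)cL^{-4/3}\to0$.
- $\Phi_\pi(x)\neq0$ and $\Phi_{\pi'}(y)\neq0$. These are fixed nonzero polynomials in $\xi$, so (T2) applies.
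- Every non-static wall exceeds $K'$ in absolute value at $z_1$ and $z_2$. Indeed, $\ell(\omega)$ and $\ell(\omega')$ have bounded densities and are independent of $\xi$.

For $L$ large, all of this happens with probability at least $1/2$. Suppose that it does.

By $(*)$, there are runs from $(q_{\rm in},x)$ to $z_0$ and from $z_3$ to $(q_{\rm out},y)$. By $(*)$ and the choice of $R$, the outer points with $s\leq s_0$ also lie outside $Y_{K'}$. So the three segments $[\hat z_{i-1},\hat z_i]$ avoid $Y_K$.

All walls exceed $K$ in absolute value at the four points $\hat z_i$. For static walls, this is because their value is the same as at $z_0$. Barriers are positive at these points by $(*)$ and (3).

Lemma 4.5, with $s=N$, thus gives runs from $\hat z_0$ to $\hat z_1$, from $\hat z_1$ to $\hat z_2$ and from $\hat z_2$ to $\hat z_3$, between any states we like. Hence $(q_{\rm in},x)\to^*(q_{\rm out},y)$ in every component, and the tuple is realised. ∎

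## 5. Reachability

Call a linear scheme *perfect* if all its components satisfy (C1), (C2) and (C3)$_R$, where $R$ is given by Proposition 4.1. The *size* of a scheme is the length of its description, which is at least $d$ and at least its number of components. In this section, the letter $c$ stands for absolute constants.

### 5.1. Refinement

**Lemma 5.1.** *Consider a component satisfying (C1) in a linear scheme of size $N$, and let $R\in\mathbb N$. In time $F_{d+c}(N+R)$ one can decide (C3)$_R$ and, if it fails, compute a disequality automaton $\mathcal B$ with initial and final states such that:*

1. *the transition vectors of $\mathcal B$ lie in $V$, and the cycle space of each strongly connected component of $\mathcal B$ is a proper subspace of $V$;*
2. *for integer points $x\in E^{\rm in}$ and $y\in E^{\rm out}$, we have $(q_{\rm in},x)\to^*(q_{\rm out},y)$ if and only if $\mathcal B$ has a run from $x$ in an initial state to $y$ in a final state.*

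*Proof.* We treat the first half of (C3)$_R$. The second half follows by reversal, since $E^{\rm out}+V=A$. We work in the complexification $A_{\mathbb C}$ of $A$, and write $Z(f)$ for the zero set of $f$ in it.

Let $I_q^t$ be the set of common zeros of the $\Phi_\pi$, over all paths $\pi$ from $q$ of length at most $t$. Then $I_q^0=Z(P_q\Gamma_R)$, and
$$I_q^{t+1}=I_q^0\cap\Big(Z(P_q)\cup\bigcap_{(q,v,q')\in T}(I_{q'}^t-v)\Big).\tag{4}$$
As soon as $I_q^{t+1}=I_q^t$ for all $q$, the sequence is stationary.

*Stabilisation.* For each earlier $t$, there is a path $\pi_t$ of length $t+1$, from some state $q_t$, such that $f_t=\Phi_{\pi_t}|_A$ does not vanish on all of $I_{q_t}^t$. So $f_t$ is not in the ideal generated by the $f_j$ with $j<t$ and $q_j=q_t$.

Fix a monomial order compatible with the degree. Let $f'_t$ be a remainder of $f_t$ on division by the corresponding earlier remainders $f'_j$. It is nonzero, and its leading monomial is divisible by none of theirs. Its degree is at most $\deg\Gamma_R+(t+2)\max_q\deg P_q$.

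Encode the states as an antichain in $\mathbb N^2$. The states $q_t$, paired with the exponents of these leading monomials, then form a sequence to which (T3) applies in dimension $d+2$. This bounds the number of iterations. Together with (T1), it shows that the limit sets $I_q$ and their irreducible components can be computed within the stated time. The first half of (C3)$_R$ fails exactly when $E^{\rm in}\subseteq I_{q_{\rm in}}$, which we now assume.

*The automaton.* The states of $\mathcal B$ are the pairs $(q,W)$, where $W$ is a $\mathbb Q$-irreducible component of $I_q$ not contained in $Z(P_q)$. The polynomial of $(q,W)$ is $P_q$. There is a transition $((q,W),v,(q',W'))$ whenever $(q,v,q')\in T$ and $W+v\subseteq W'$.

The variety $E^{\rm in}_{\mathbb C}$ is irreducible, so it lies in a component $W_0$ of $I_{q_{\rm in}}$. If $W_0\subseteq Z(P_{q_{\rm in}})$, no run starts from $E^{\rm in}$ in state $q_{\rm in}$, and we take $\mathcal B$ empty. Otherwise $(q_{\rm in},W_0)$ is the initial state, and we keep only the states accessible from it. The final states are those of the form $(q_{\rm out},W)$.

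Runs of $\mathcal B$ project to runs of the original automaton. Conversely, let $(q,W)$ be a state with $x\in W$, and let $(q,x),(q',x+v)$ be a step of a run. By (4),
$$W\subseteq Z(P_q)\cup(I_{q'}-v).$$
Since $W$ is irreducible and not contained in $Z(P_q)$, the set $W+v$ lies in a component $W'$ of $I_{q'}$. This component contains $x+v$, where $P_{q'}\neq0$. So $(q',W')$ is a state, and the step lifts to $\mathcal B$. This proves item 2.

For item 1, let $(q,W)$ be an accessible state. Then $W$ contains a translate of $E^{\rm in}_{\mathbb C}$ by a vector of $V$. If a cycle through $(q,W)$ has effect $v$, then $W+\mathbb Nv\subseteq W$. Since $W$ is Zariski closed, this gives $W+\mathbb Cv\subseteq W$.

Such effects span the cycle space of the strongly connected component of $(q,W)$. If this space were $V$, then (C1) would give $W=A_{\mathbb C}$. This is impossible, because $W\subseteq Z(P_q\Gamma_R)$. ∎

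**Lemma 5.2.** *Given a linear scheme $\mathcal S$ of size $N$, one can decide in time $F_{d+c}(N)$ whether it is perfect. If it is not, one can compute within the same time finitely many linear schemes $\mathcal S'$ with $[\![\mathcal S]\!]=\bigcup[\![\mathcal S']\!]$. In each of them, one component of $\mathcal S$ is replaced by components of smaller rank, and the other components are kept.*

*Proof.* We check (C1) and (C2) for all components. If they hold, we compute $R$ and check (C3)$_R$. Suppose that some component $\mathcal K_i$ fails a condition. We describe an automaton $\mathcal B$ and a space $A'$.

*If (C1) fails,* let $\mathcal B$ be the automaton of $\mathcal K_i$, and let $A'=E^{\rm in}+V$. This is a proper subspace of $A$.

*If (C2) fails,* then by (1) the vector $\delta$ lies on the boundary of the rational cone $\mathcal C$. There is an integer linear form $\lambda$ which is nonzero on $V$, nonnegative on $\mathcal C$, and zero at $\delta$. By (1), it vanishes on every $h_j^{\rm out}-h_j^{\rm in}$. Thus $\lambda(y_i-x_i)$ takes a single value $\gamma$ on $\Sigma$.

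Let $w$ bound $|\lambda|$ on the transition vectors. All cycles have nonnegative $\lambda$-effect, so every path has $\lambda$-effect at least $-|Q|w$. The prefixes of a path of $\lambda$-effect $\gamma$ therefore have $\lambda$-effects in $[-|Q|w,\gamma+|Q|w]$. Let $\mathcal B$ store this value in its state, with initial state $(q_{\rm in},0)$ and final state $(q_{\rm out},\gamma)$. Its cycles have effects in $V\cap\ker\lambda$, a proper subspace of $V$. Put $A'=A$.

*If (C3)$_R$ fails,* take $\mathcal B$ from Lemma 5.1, and put $A'=A$.

In all three cases, $\mathcal B$ connects the same pairs $(x_i,y_i)$ occurring in $\Sigma$ as $\mathcal K_i$ does, and these points lie in $A'$. Apply Lemma 3.4 to $\mathcal B$ and $A'$, for each initial and final state. All the resulting components have smaller rank than $\mathcal K_i$.

Substitute each resulting scheme for $\mathcal K_i$. That is, identify its pair $(x_0,y_0)$ with $(x_i,y_i)$, take the conjunction of the two semilinear constraints, and project this pair away. Finally, split the result into linear schemes. The time bound follows from (T1) and Lemma 5.1, since $R$ is primitive recursive in $N$. ∎

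### 5.2. The algorithm

**Theorem 5.3.** *Let $\mathcal A$ be a disequality automaton of dimension $d$ with states $p,q$, and let $\Sigma_0\subseteq\mathbb Z^{2d}$ be semilinear. The Zariski closure of*
$$\{(x,y)\in\Sigma_0\mid(p,x)\to^*(q,y)\}$$
*is a finite, possibly empty, union of rational affine subspaces. It can be computed in time $F_{O(d)}(N)$, where $N$ is the size of the input.*

*Proof.* Apply Lemma 3.4 with $A=\mathbb R^d$, add the constraint $(x_0,y_0)\in\Sigma_0$, and split into linear schemes. Then apply Lemma 5.2 as long as some scheme is not perfect.

This builds a finitely branching forest. Let $n_j$ be the number of components of rank $j$ in a scheme. Along a branch, $(n_{2d},\dots,n_0)$ decreases lexicographically, so the forest is finite. Our set is the union of the sets $[\![\mathcal S]\!]$ over its perfect leaves.

Let $\mathcal S$ be perfect, and let $\sigma(\xi)$ be the pair $(x_0,y_0)$ of $b+\sum_j\xi_jh_j$. Suppose that a polynomial $f$ vanishes on $[\![\mathcal S]\!]$. By Proposition 4.1, $f\circ\sigma$ vanishes on at least half of a grid of side $L$, for all large $L$. By (T2), it is the zero polynomial. The Zariski closure of $[\![\mathcal S]\!]$ is therefore the affine subspace $\sigma(\mathbb R^m)$.

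It remains to bound the sizes. One refinement takes size $N$ to size at most $F_{d+c}(N)$. Let $H_j(N)$ be the largest size reachable from size at most $N$ by replacing only components of rank less than $j$. Then $H_0(N)\leq N$.

A sequence of steps that replaces only components of rank at most $j$ creates no component of rank $j$. It therefore replaces at most $N$ components of that rank. Hence
$$H_{j+1}(N)\leq(F_{d+c}\circ H_j)^{N+1}(N).$$
Since $F_e^{2N+2}(N)\leq F_{e+2}(N)$ for $N\geq1$, induction gives $H_j\leq F_{d+c+2j}$. Ranks are at most $2d$, so all schemes in the forest have size at most $F_{O(d)}(N)$. No scheme repeats on a branch, so the whole computation takes time elementary in this bound. ∎

**Corollary 5.4.** *Reachability for disequality automata is ACKERMANN-complete, and it is primitive recursive in each fixed dimension. The same holds for VASS with polynomial disequality tests. Given an initial configuration, the following problems are also in ACKERMANN:*

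1. *whether a given state can be reached with counters in a given semilinear set;*
2. *whether finitely many configurations are reachable (boundedness);*
3. *whether all runs are finite (termination).*

*Proof.* A set is empty, or finite, exactly when its Zariski closure is. Theorem 5.3 thus gives the upper bounds for reachability and for items 1 and 2. Hardness is inherited from VASS [CO21, Ler21], by Remark 2.2.

By König's lemma, an infinite run exists if and only if infinitely many configurations are reachable or some run repeats a configuration. To test the second condition, add a copy of the counters. Update it along with the original until a nondeterministically chosen moment, then freeze it and record the current state. Ask whether the recorded state is reached again, after at least one step, with both copies equal. This is an instance of item 1. ∎

## 6. Extensions

### 6.1. Presburger tests

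Let $\mathbb D$ be $\mathbb N$ or $\mathbb Z$. A *test* is a Presburger set $G\subseteq\mathbb D^k$. For a finite family $\mathcal G$ of tests, a *$\mathcal G$-automaton* has any number of counters over $\mathbb D$, with constant updates. Its transitions may carry guards $(x_{i_1},\dots,x_{i_k})\in G$, with $G\in\mathcal G$ and arbitrary indices.

Call $G$ *open* if $\mathbb D^k\setminus G$ is the intersection of $\mathbb D^k$ with a finite union of cosets of subgroups of $\mathbb Z^k$. Congruences, linear disequalities and upward-closed subsets of $\mathbb N^k$ are open. The tests $x=0$ and $x\leq y$ are not.

**Theorem 6.1.** *If every test in $\mathcal G$ is open, reachability for $\mathcal G$-automata is in ACKERMANN. Otherwise it is undecidable.*

*Proof.* Let $\Delta$ be a subgroup of $\mathbb Z^k$, and let $e$ be its index in $\mathrm{span}(\Delta)\cap\mathbb Z^k$. Then
$$\Delta=\mathrm{span}(\Delta)\cap(\Delta+e\mathbb Z^k).$$
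Avoiding a coset is thus a disjunction of congruence conditions and linear disequalities. For open tests, Remark 2.2 and Corollary 5.4 apply.

Suppose now that $G$ is not open. Write $\mathbb D^k\setminus G$ as a finite union of linear sets $b+\sum_j\mathbb Nh_j$. One of the corresponding cosets $b+\sum_j\mathbb Zh_j$ must contain a point $a\in G$, for otherwise these cosets would show that $G$ is open.

Put $h=\sum_jh_j\in\mathbb D^k$. For all large $t$, the point $a+th$ lies in the linear set, hence outside $G$. Replace $a$ by the last point of the ray $a+\mathbb Nh$ that lies in $G$. Then, for $t\in\mathbb N$,
$$a+th\in G\iff t=0.$$

If $\mathbb D=\mathbb N$, accompany a counter $t$ by $k$ counters holding $a+th$. The test $G$ is now a zero test for $t$. We can therefore simulate two-counter machines, for which reachability is undecidable [Min67].

If $\mathbb D=\mathbb Z$, maintain both $a+th$ and $a-th$. Both are in $G$ exactly when $t=0$, so we again have zero tests. To test $t\geq1$, transfer $t$ to an auxiliary counter by a decrementing loop taken at least once, and then transfer it back. End each transfer with a zero test. This again simulates two-counter machines. ∎

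### 6.2. Counting CTL with polynomial constraints

We recall the semantics of [LMP13]. Formulas are built from atomic propositions using Boolean connectives and the modalities $\mathsf E\varphi\mathsf U_{[C]}\psi$ and $\mathsf A\varphi\mathsf U_{[C]}\psi$. Here $C$ is a constraint on terms $\sharp\chi_1,\dots,\sharp\chi_d$, where the $\chi_j$ are formulas. Models are finite Kripke structures with a total transition relation.

An infinite path $q_0q_1\cdots$ satisfies $\varphi\mathsf U_{[C]}\psi$ if there is a position $i$ such that $q_i\models\psi$, all earlier states satisfy $\varphi$, and $C$ holds when $\sharp\chi_j$ is the number of positions before $i$ satisfying $\chi_j$. The quantifiers $\mathsf E$ and $\mathsf A$ range over the paths from the current state. We write $\mathsf F_{[C]}\psi$ for $\top\mathsf U_{[C]}\psi$.

Let $\mathsf{CCTL}_{\rm poly}$ be the logic with the following constraints, where $f$ ranges over integer polynomials in the terms $\sharp\chi_j$.

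- Under $\mathsf A$, positive Boolean combinations of equations $f=0$ are allowed.
- Under $\mathsf E$, positive Boolean combinations of disequalities $f\neq0$ and of arbitrary linear constraints are allowed.

For instance,
$$\mathsf{AF}_{[\sharp\mathtt{err}_1\cdot\sharp\mathtt{job}_2\,=\,\sharp\mathtt{err}_2\cdot\sharp\mathtt{job}_1]}\ \mathtt{audit}$$
says that every execution reaches an audit at which the errors of two machines are proportional to their workloads.

**Theorem 6.2.** *Model checking $\mathsf{CCTL}_{\rm poly}$ is decidable, and belongs to ACKERMANN.*

*Proof.* We label the states with subformulas, bottom up. For a given modality, let $v_q\in\{0,1\}^d$ record which of the $\chi_j$ hold in $q$. Turn each edge $(q,q')$ into a transition $(q,v_q,q')$. When started from zero, the counters hold the values of the $\sharp\chi_j$.

For $\mathsf A\varphi\mathsf U_{[C]}\psi$, products and sums of squares turn $C$ into a single equation $f=0$. Put $P_q=f$ if $q\models\psi$, and $P_q=1$ otherwise. Replace the outgoing transitions of each state violating $\varphi$ by a loop of effect zero.

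A path violates $\varphi\mathsf U_{[C]}\psi$ exactly when $\psi\wedge f=0$ fails at every position up to and including the first one violating $\varphi$, or at every position if $\varphi$ always holds. So the formula holds in $q$ if and only if there is no infinite run from $(q,0)$. This is decided by Corollary 5.4(3).

For $\mathsf E\varphi\mathsf U_{[C]}\psi$, put $C$ in disjunctive normal form. Each disjunct is the conjunction of a semilinear condition and one disequality $f\neq0$. Give every state the polynomial $1$, and delete the outgoing transitions of the states violating $\varphi$. Add transitions of effect zero from the states satisfying $\psi$ to a new state with polynomial $f$. Then apply Corollary 5.4(1) to this state. ∎

**Remark 6.3.** Allowing polynomial equations under $\mathsf E$, or adding disequalities to the equations under $\mathsf A$, makes model checking undecidable.

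For the first claim, take a complete graph with an unlabelled initial state and one state for each proposition $\chi_j$. The formula $\mathsf{EF}_{[f=0]}\top$ holds if and only if $f$ has a zero in $\mathbb N^d$, which is undecidable [Mat93].

For the second, the undecidability proof of [LMP13] uses the negation of $\mathsf{AF}_{[C]}\top$, where $C$ is a disjunction of conditions of the forms $\sharp\mathtt{halt}\geq1$, $X<0$ and $X>0\wedge Y>0$. Here $X$ and $Y$ are differences of counts that start at zero and change by at most one per step, and $Y$ is never negative. Replacing these conditions by $\sharp\mathtt{halt}=1$, $X=-1$ and $XY\neq0$ does not change the first position at which $C$ holds.

## 7. Conclusion

Polynomial disequality tests make VASS more expressive and destroy their monotonicity, yet reachability remains ACKERMANN-complete. For Presburger tests usable on arbitrary counters, this result reaches the limit of decidability: every such test either reduces to congruences and disequalities, or simulates a zero test. For Counting CTL, it shows that polynomial equations can be handled under the universal path quantifier, although they are undecidable under the existential one.

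Several questions remain. We have not optimised the bound $F_{O(d)}$ in fixed dimension. We prove no matching lower bounds for boundedness, termination or $\mathsf{CCTL}_{\rm poly}$. We also leave open repeated reachability of a control state, and the combination of disequality tests with nested zero tests or with branching.
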